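# Bandits, Certificates, and Convex Haystacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompted by the haystack dimension of Amin, Kearns and Syed, we ask when an unknown function can be maximized from queries without paying to learn it. Their algorithm eliminates candidate functions, so it pays a factor $\log|\mathcal F|$ and needs the target to stay fixed. We show that both can be avoided whenever the class $\mathcal F$ is closed under averaging.

On such a class with $N$ arms, *any* maximization algorithm using $q$ queries yields a learner that competes with the best arm while the function changes arbitrarily between rounds. It uses $q$ queries per round and adds only $O(\sqrt T\log N)$ regret. If near-optimality can always be *certified* by $C$ values, then $C$ values per round give the full-information rate $O(\sqrt{T\log N})$. For a fixed target, $O(C\log N/\eta)$ queries find a certificate with additional error $\eta$. We prove that this last bound is optimal, and that the difference between the two regret rates is real.

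## 1 Introduction

In a *functional multi-armed bandit* (MAB) problem, a decision-maker repeatedly selects an arm $x\in\mathcal X$, whose expected payoff is given by an unknown member $f^*$ of a known class $\mathcal F$. Inside this problem lies a noiseless one, called MAX: query $f^*$ at chosen arms until a maximum is hit. Amin et al. (2011) showed that the query complexity of MAX lies between constant multiples of $\mathrm{HD}(\mathcal F)$ and $\mathrm{HD}(\mathcal F)\log|\mathcal F|$, where HD is their *haystack dimension*.

A theme of that work is that maximizing a function can be far easier than learning it. Yet the upper bound charges $\log|\mathcal F|$, the number of bits that name the *function*. Naming the *answer* takes only $\log N$ bits, where $N=|\mathcal X|$, and this can be exponentially less. The algorithm depends on learning in a second way too: it discards candidates for $f^*$, which makes sense only if there is a single $f^*$.

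In this paper we ask whether maximization can be freed from learning in both respects. *When can $\log|\mathcal F|$ be replaced by $\log N$? And does an easy MAX problem stay easy if the function changes in every round, so that there is nothing fixed to learn?*

For general classes neither is possible. We show that both are possible when $\mathcal F$ is *convex*, meaning that weighted averages of its members are members. This is a condition on the class, and individual functions may have any shape. The bounded linear, Lipschitz, concave and submodular functions each form a convex class.

We use two measures of how easy MAX is. One is the query complexity of an arbitrary randomized algorithm. The other, the *certificate dimension*, counts the values that someone who already knows $f^*$ must reveal to prove that an arm is nearly best. Table 1 summarizes the results.

| Assumption on the convex class | Conclusion | Tightness |
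|---|---|---|
| $\epsilon$-certificates of size $C$ exist | Fixed target: a certified $(\epsilon+\eta)$-maximum in $O(C\log N/\eta)$ expected queries (Theorem 1) | Optimal up to a constant (Theorem 2) |
| $\epsilon$-certificates of size $C$ exist | Moving target, $C$ values seen per round: regret $\epsilon T+O(\sqrt{T\log N})$ (Theorem 3) | Same rate as with all $N$ values seen |
| Some algorithm finds an $\epsilon$-maximum in $q$ queries | Moving target, $q$ extra queries per round: regret $\epsilon T+O(\sqrt T\log N)$ (Theorem 4) | Excess regret can stay linear for $\log^2N/\log\log N$ rounds (Theorem 5) |

*Table 1: The main results. No bound involves the size, dimension or covering numbers of $\mathcal F$.*

Theorem 4 also preserves multiplicative approximation ratios, so it is a black-box reduction from online to offline optimization in the value-query model. All of our results concern queries and regret, and none concerns running time.

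## 2 Related Work

Certificates entered query learning through the extended teaching dimension (Hegedüs, 1995). Katz-Samuels et al. (2021) defined a best-arm version and placed it within a factor $O(\log|\mathcal F|)$ of the haystack dimension. Our certificate dimension is a close relative of theirs, in which only members of $\mathcal F$ need certificates. For unrestricted classes, Brukhim et al. (2025) proved that no dimension of finite character characterizes bandit learnability.

Certified maximization has been studied for Lipschitz functions (Bachoc et al., 2021). Cohen-Addad et al. (2025) reduce optimization to certification for linear objectives under comparison queries. For classes that are convex *and symmetric*, it is classical that adaptivity improves the deterministic error by at most a constant factor; see Krieg (2026), who also bounds the gain from randomization. We assume no symmetry.

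Potentials of size $\log N$ are familiar from information-ratio analysis (Russo and Van Roy, 2016). Bubeck et al. (2015) combined that analysis with the minimax theorem to treat adversarial payoffs. Lattimore and György (2021) and Foster et al. (2022) developed general theories in which convex hulls of model classes appear. These theories bound regret by a coefficient that trades regret against information, and the coefficient must then be bounded for the class at hand. Theorem 4 follows this template. Our contribution is to bound the coefficient, for every convex class, using only an algorithm for a fixed target.

The earlier offline-to-online reductions we know require linear payoffs (Kakade et al., 2009), a suitably robust greedy algorithm (Niazadeh et al., 2021), or given linear upper bounds (Pedramfar and Aggarwal, 2024). Theorem 3 shares with the last of these the idea of feeding upper bounds to a full-information learner. Here the bounds come from the mere existence of certificates. The model with extra queries in each round is that of Seldin et al. (2014). For unstructured payoffs, its regret is of order $\sqrt{NT/q}$ up to logarithms.

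## 3 Fixed Targets (MAX) and Moving Targets (PROBE)

Throughout, $\mathcal X$ is a finite set of $N\ge2$ arms, and $\mathcal F\subseteq[0,1]^{\mathcal X}$ is a nonempty, possibly infinite class. We take $\epsilon\in[0,1]$ and $\eta\in(0,1]$. Logarithms are natural unless a base is shown. An arm $x$ is an *$\epsilon$-maximum* of $f$ if $f(x)\ge\max f-\epsilon$.

In the *MAX problem*, an algorithm adaptively queries arms and sees the exact values of a fixed $f^*\in\mathcal F$. Let $Q_\epsilon(\mathcal F)$ be the optimal worst-case expected number of queries up to and including the first $\epsilon$-maximum.

In the *PROBE problem*, an adversary fixes an arbitrary sequence $f_1,\dots,f_T\in\mathcal F$. In round $t$ the learner plays an arm $x_t$, and receives and observes $f_t(x_t)$. It may then make up to $q$ further queries to $f_t$, called *probes*, which earn nothing. Once the round ends, $f_t$ cannot be queried again. The *regret* is the worst-case value of
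$$E\Big[\max_x\sum_{t=1}^T f_t(x)-\sum_{t=1}^T f_t(x_t)\Big].$$

PROBE is at least as hard as MAX. A learner with regret $\eta T$, run on a constant sequence, plays a $2\eta$-maximum with probability at least $1/2$. Repeating it gives $Q_{2\eta}\le2(q+1)T$. Section 9 proves a converse for convex classes.

A randomized algorithm is a rule assigning a distribution over arms to each finite history. On a fixed input only finitely many histories of each length can occur, so no measurability questions arise.

## 4 The Certificate Dimension

Informally, a set of arms is a certificate if the values on it leave no room for a much better arm elsewhere. The certificate dimension is the size of the shortest certificate for the worst function in the class.

For $S\subseteq\mathcal X$ and $f\in\mathcal F$, define the *upper envelope*
$$U_S(f,x)\triangleq\sup\{g(x): g\in\mathcal F,\ g=f\text{ on }S\}.$$
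It is determined by the values of $f$ on $S$, it lies in $[f(x),1]$, and it can only decrease as $S$ grows.

**Definition 1.** *A nonempty set $S$ is an $\epsilon$-certificate for $f$ if $U_S(f,x)\le\max_S f+\epsilon$ for all $x\in\mathcal X$. The certificate dimension $\mathrm{CD}_\epsilon(\mathcal F)$ is the least $C$ such that every $f\in\mathcal F$ has an $\epsilon$-certificate of size at most $C$.*

Let $Z_\epsilon(\mathcal F)$ be the optimal worst-case expected number of queries until the queried arms form an $\epsilon$-certificate. An algorithm that reaches this point can name an $\epsilon$-maximum with no chance of error. Both $\mathrm{CD}_\epsilon$ and $Q_\epsilon$ are at most $Z_\epsilon$.

## 5 Examples of the Certificate Dimension

Without convexity, short certificates say nothing about search. Let $\mathcal H$ be the needle-in-a-haystack class, consisting of the indicators of single arms.

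**Example 1.** $\mathrm{CD}_0(\mathcal H)=1$, *while* $Q_{1/2}(\mathcal H)\ge N/2$.

*Proof.* The needle certifies itself. If it is placed uniformly at random, any algorithm needs at least $(N+1)/2$ queries in expectation to hit it. □

Our next class will supply the lower bounds for MAX. It has $K$ possible needles on a line. At each position there are $m$ signposts, of which only $s$ point toward the needle.

Formally, the arms are the *needles* $x\in[K]$, the *signposts* $(\tau,i,\pm)$ for $\tau\in[K]$ and $i\in[m]$, and a *safe arm* $o$. Fix $\beta\in(0,1/2]$. For $z\in[K]$ and sets $A_1,\dots,A_K\subseteq[m]$ of size $s$, define a *pure* function by
$$f(x)=\mathbf 1[x=z],\qquad f(o)=1-\beta,$$
$$f(\tau,i,-)=\tfrac12\mathbf 1[i\in A_\tau,\ z\le\tau],\qquad f(\tau,i,+)=\tfrac12\mathbf 1[i\in A_\tau,\ z\ge\tau].$$
Let $\mathcal G(K,m,s,\beta)$ be the convex hull of the pure functions. It has $N=K+2Km+1$ arms.

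**Example 2.** *(a) If $s=1$ and $\beta\le c/(2m)$ for an integer $1\le c\le m$, then $\mathrm{CD}_0(\mathcal G)\le2c+2$. (b) If $s=m/2$ and $\beta=1/4$, then $\mathrm{CD}_0(\mathcal G)\le4$.*

*Proof.* The needle values of any $f\in\mathcal G$ form a probability distribution $\pi_f$ on $[K]$. Let $\tau$ be a median of $\pi_f$.

For (a), we have $\sum_i f(\tau,i,-)=\pi_f(z\le\tau)/2\ge1/4$. So the $c$ largest of these signposts sum to at least $c/(4m)\ge\beta/2$. Any $g\in\mathcal G$ agreeing with $f$ on them has $\pi_g(z\le\tau)\ge\beta$, and hence $g(x)\le1-\beta$ for all needles $x>\tau$. The $c$ largest signposts $(\tau,i,+)$ do the same for $x<\tau$. Every signpost has value at most $1/2\le1-\beta$. Adding the needle $\tau$ and the safe arm therefore completes a certificate.

For (b), the average of $f(\tau,i,-)$ over $i$ is at least $1/8$. Also $g(\tau,i,-)\le\pi_g(z\le\tau)/2$ for all $g\in\mathcal G$. So the single largest signpost forces $\pi_g(z\le\tau)\ge1/4$, and we finish as before. □

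The factor $1/2$ on the signposts could be any smaller positive number. The certificate dimension can thus be constant even when all the useful information would be lost in slight noise.

## 6 MAX Query Complexity Upper Bound

The difficulty in using certificates is that the right one depends on $f^*$. Convexity lets us exchange the quantifiers, provided we only ask to certify an *average* arm. Write $C=\mathrm{CD}_\epsilon(\mathcal F)$, and call $(S,\hat x)$ a *test* if $\hat x\in S\subseteq\mathcal X$ and $|S|\le C$.

**Lemma 1.** *Let $\mathcal F$ be convex. For every distribution $w$ on $\mathcal X$ there is a distribution $\lambda_w$ on tests such that, for all $f\in\mathcal F$,*
$$E_{(S,\hat x)\sim\lambda_w}\Big[\sum_x w(x)U_S(f,x)-f(\hat x)\Big]\le\epsilon.$$

*Proof.* Suppose $g$ agrees with $f$ on $S$, and $g'$ agrees with $f'$ on $S$. Then any mixture of $g,g'$ lies in $\mathcal F$ and agrees on $S$ with the same mixture of $f,f'$. Hence $U_S(\cdot,x)$ is concave. For each test $a=(S,\hat x)$, the function
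$$G_a(f)\triangleq\sum_x w(x)U_S(f,x)-f(\hat x)-\epsilon$$
is therefore concave.

There are finitely many tests. Let $D$ be the set of vectors $v$, indexed by tests, such that some $f\in\mathcal F$ has $v_a\le G_a(f)$ for all $a$. By concavity, $D$ is convex. Every $f$ has a test with $G_a(f)\le0$, namely its certificate together with the best arm in it. So $D$ is disjoint from the open positive orthant. A separating hyperplane gives a nonzero $\lambda\ge0$ with $\langle\lambda,v\rangle\le0$ on $D$. Normalizing $\lambda$ proves the lemma. □

Our algorithm keeps weights on arms, where the greedy algorithm of Amin et al. keeps a set of functions. The *envelope algorithm* starts with $W_1\equiv1$. In batch $t$ it normalizes $W_t$ to a distribution $w_t$, draws $(S_t,\hat x_t)\sim\lambda_{w_t}$, queries $S_t$, and sets
$$W_{t+1}(x)=W_t(x)\cdot\frac{1+U_{S_t}(f^*,x)-f^*(\hat x_t)}{1+\epsilon}.$$
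It stops once the arms queried so far form an $(\epsilon+\eta)$-certificate. The update has the form of the Prod rule of Cesa-Bianchi et al. (2007).

**Theorem 1.** *Let $\mathcal F$ be convex. The envelope algorithm uses more than $t$ batches with probability at most $Ne^{-\eta t/3}$. Consequently*
$$\mathrm{CD}_{\epsilon+\eta}(\mathcal F)\le Z_{\epsilon+\eta}(\mathcal F)\le\mathrm{CD}_\epsilon(\mathcal F)\Big(1+\frac{3\log(eN)}{\eta}\Big).$$

*Proof.* For the analysis, let the updates continue forever. The weights are nonnegative, and a maximum of $f^*$ always has positive weight, so $w_t$ is well defined. By Lemma 1 the total weight is a supermartingale. Its expectation is therefore at most $N$.

Suppose $S=S_1\cup\dots\cup S_t$ is not an $(\epsilon+\eta)$-certificate. Then some $x$ has $U_S(f^*,x)>\max_S f^*+\epsilon+\eta$. For every $j\le t$ it follows that $U_{S_j}(f^*,x)-f^*(\hat x_j)>\epsilon+\eta$. Hence
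$$W_{t+1}(x)\ge(1+\eta/2)^t\ge e^{\eta t/3},$$
and Markov's inequality gives the tail bound. The expected number of batches is at most $\sum_{t\ge0}\min\{1,Ne^{-\eta t/3}\}\le1+3\log(eN)/\eta$. □

## 7 MAX Query Complexity Lower Bound

In this section we show that the three factors in Theorem 1 are needed simultaneously, even by algorithms that certify nothing. We also show that randomization is essential.

**Theorem 2.** *(a) Let $c\ge1$ and $K\ge(c/\eta)^2$ be integers, with $\eta\le1/4$. There is a convex class with $K\le N\le4K^{3/2}$ arms, $\mathrm{CD}_0\le2c+2$, and $Q_\eta=\Omega(c\log N/\eta)$.*

*(b) There are convex classes with $\mathrm{CD}_0\le4$ and arbitrarily many arms on which every deterministic algorithm needs $\Omega(\sqrt N)$ queries to hit a $\frac18$-maximum.*

The idea for (a) is that locating the needle requires a binary search, and each step of that search is itself a haystack of about $c/\eta$ signposts.

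Let $m=\lfloor c/(4\eta)\rfloor$ and take $\mathcal G(K,m,1,2\eta)$. Draw a pure function by choosing $z$ and the singletons $A_\tau=\{a_\tau\}$ uniformly and independently. Its only $\eta$-maximum is $z$. Fix a deterministic algorithm, and say that $\tau$ is *found* once $(\tau,a_\tau,+)$ or $(\tau,a_\tau,-)$ has been queried.

**Lemma 2.** *The expected number of positions found in $T$ queries is at most $4T/m$.*

*Proof.* Condition on $z$, and after each signpost query reveal whether $i=a_\tau$. This information determines all the answers. Until $\tau$ is found, $a_\tau$ is uniform on the indices not yet tried at $\tau$.

A query made when fewer than $m/2$ indices have been tried at $\tau$ thus finds $\tau$ with probability at most $2/m$. Such queries find at most $2T/m$ positions in expectation. At most $2T/m$ positions ever have $m/2$ or more indices tried. □

**Lemma 3.** *Fix $a_1,\dots,a_K$. There are at most $3^dT$ values of $z$ for which the algorithm hits $z$ within $T$ queries, having found at most $d$ positions.*

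*Proof.* Before the hit, an answer depends on $z$ only through the sign of $z-\tau$ at a found position $\tau$. List these signs in the order found, padded to length $d$. This list and the time of the hit determine the run up to the hit, and hence determine $z$. □

*Proof.* (Theorem 2) For (a), Example 2(a) bounds the certificate dimension. Let $T=\lfloor(m/64)\log_3K\rfloor$ and $d=\lfloor16T/m\rfloor$.

By Lemma 2, more than $d$ positions are found in $T$ queries with probability at most $1/4$. We have $3^d\le K^{1/4}$, and $T\le K^{3/4}/4$ because $m\le\sqrt K$. By Lemma 3, the probability of a hit within $T$ queries is at most $1/4+3^dT/K\le1/2$.

The expected hitting time is therefore at least $(T+1)/2\ge(m/128)\log_3K$, and $m\ge c/(8\eta)$. Averaging over internal randomness extends the bound to randomized algorithms.

For (b), take $\mathcal G(K,2K,K,1/4)$, which has $O(K^2)$ arms, and apply Example 2(b). Answer $0$ to each of the first $K-1$ queries, except at the safe arm. Some needle remains unqueried, and at least $K$ indices remain untried at every position. So the answers agree with a pure function whose needle has not been hit. □

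## 8 Relationship to the Haystack Dimension

Recall the haystack dimension of a finite class. It is $1/\theta$ for the largest $\theta$ such that every nonempty subclass has a query that, whatever the answer, maximizes or eliminates at least a $\theta$ fraction of it.

Suppose a deterministic algorithm always hits an $\epsilon$-maximum within $B$ queries. Then its first $B$ queries form an $\epsilon$-certificate, since every function agreeing on them produces the same run. So the upper bounds of Amin et al., which are attained deterministically, also bound the certificate dimension. By Theorem 2(b), on some convex classes Theorem 1 improves exponentially on every deterministic algorithm.

One might hope to put the haystack dimension itself into Theorem 1. This is impossible.

**Example 3.** *For every even $K$ there is a convex class on $5K$ arms, all of whose finite subclasses have haystack dimension at most $4$, and for which $Q_{1/2}=\Omega(K)$.*

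*Proof.* Let $P$ range over real polynomials of degree less than $2K$ such that $(P(1),\dots,P(K))$ is a probability vector and $|P(-j)|\le M$ for $j\in[K]$. Set $f_P(x)=P(x)$ for $x\in[K]$. On the *code arms* $x=K+1,\dots,5K$, set $f_P(x)=1/8+\kappa P(x)$, with $\kappa>0$ small enough to keep these values in $[0,1/4]$. This class is convex.

Two distinct members agree on fewer than half the code arms. So in any subclass of size $n\ge2$, some code arm separates at least half the pairs. If $b$ members share a value there, then $b(b-1)\le n(n-1)/2$, which forces $b\le3n/4$. This bounds the haystack dimension.

Now let $P$ on $[K]$ be the indicator of a uniform $z$, and let the values $P(-j)$ be independent and uniform on $[-M,M]$. Compare this with a reference experiment in which $P$ vanishes on $[K]$. The values of $P$ on any $K$ code arms are an invertible affine image of $(P(-j))_j$, with the same linear part in every case. So their laws in the two experiments have total variation distance tending to $0$ as $M\to\infty$.

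There are finitely many query sequences of length $K/2$. For each one that avoids $z$, its probabilities in the two experiments differ by $o(1)$, uniformly over algorithms. In the reference experiment, the first $K/2$ queries avoid $z$ with probability at least $1/2$. For large $M$ they do so in the real experiment with probability at least $1/3$. Since $z$ is the only $\frac12$-maximum, the claim follows. □

## 9 Regret Upper Bounds

We now turn to regret, beginning with the stochastic MAB problem of Amin et al. Let $\mathcal F$ be any finite class, with random payoffs in $[0,1]$. Let $\epsilon_{\min}$ be the smallest nonzero difference between two members at a common arm, and let $\Delta$ be the smallest nonzero value of $\max f-f(x)$.

**Corollary 1.** *For a known horizon $T\ge2$, some MAB algorithm has regret*
$$O\Big(\frac{\mathrm{CD}_0(\mathrm{conv}\,\mathcal F)\,\log N\,\log T}{\Delta\,\epsilon_{\min}^2}\Big).$$

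*Proof.* Run the envelope algorithm for $\mathrm{conv}\,\mathcal F$ with $\epsilon=0$ and $\eta=\Delta/2$, and then play the certified arm. Answer each query by averaging $\lceil2\log(2T^2)/\epsilon_{\min}^2\rceil$ pulls and rounding to the nearest value that $\mathcal F$ takes at that arm. By Hoeffding's inequality, all answers are correct with probability at least $1-1/T$. Theorem 1 then bounds the expected number of suboptimal pulls. □

Lemma 1 holds for all $f\in\mathcal F$ at once, so it applies equally well when the target moves.

**Theorem 3.** *Let $\mathcal F$ be convex. There is a PROBE learner that sees at most $\mathrm{CD}_\epsilon(\mathcal F)$ values per round and has regret at most $\epsilon T+\sqrt{(T/2)\log N}$. This holds even if $f_t$ is chosen in response to earlier rounds.*

*Proof.* Run exponential weights on the arms. Given its distribution $w_t$, draw $(S_t,x_t)\sim\lambda_{w_t}$, play $x_t$, and probe the rest of $S_t$. Feed exponential weights the gain vector $u_t=U_{S_t}(f_t,\cdot)\in[0,1]^{\mathcal X}$. For every sequence of such vectors (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2),
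$$\sum_t\langle w_t,u_t\rangle\ge\max_x\sum_t u_t(x)-\sqrt{(T/2)\log N}.$$
We have $u_t\ge f_t$ pointwise, and Lemma 1 gives $E f_t(x_t)\ge E\langle w_t,u_t\rangle-\epsilon$. Taking expectations finishes the proof. □

A randomized MAX algorithm need not produce certificates at all. The next theorem shows that it can still be used against a moving target.

**Theorem 4.** *Let $\mathcal F$ be convex and $\alpha\in(0,1]$. Suppose an algorithm $A$ makes at most $q$ queries and, for each $f\in\mathcal F$, queries an arm of value at least $\alpha\max f-\epsilon$ with probability at least $9/10$. Then for every $T$ there is a learner with $q$ probes per round such that, for all $f_1,\dots,f_T\in\mathcal F$,*
$$E\sum_t f_t(x_t)\ge\alpha\max_x\sum_t f_t(x)-\epsilon T-10\sqrt T\log(20N).$$
*In particular, $O(Q_\epsilon(\mathcal F))$ probes per round give regret $\epsilon T+O(\sqrt T\log N)$.*

We sketch the idea first. Running $A$ on $f_t$ itself may be useless, since the maximum of $f_t$ may have nothing to do with the best arm in hindsight, $x^*$. Instead we take a Bayesian view, and run $A$ on the average of $f_t$ and $k-1$ imaginary functions drawn from the posterior. This average lies in $\mathcal F$.

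If all $k$ functions were drawn conditionally on the same $x^*$, their average would have a high peak, and $A$ would find a high value. With independent draws, the peaks average out. So $A$ distinguishes the two situations. A hybrid argument then shows that the queries to the one real function reveal $\Omega(1/k)$ information about $x^*$.

The hybrid argument is a variant of a Hellinger inequality of Jayram (2009), used for a similar purpose by Braverman et al. (2016). We give a direct proof.

**Lemma 4.** *Let $L_1,\dots,L_k$ be nonnegative random variables on a finite probability space, with $E\prod_{j\in J}L_j=1$ for every $J\subseteq[k]$. Let $h=\sum_jE(1-\sqrt{L_j})^2$. Then*
$$E\Big(1-\prod_jL_j\Big)_+\le\sqrt{2h}+2h.$$

*Proof.* Put $M_j=(1+L_j)/2$ and $M=\prod_jM_j$. Expanding the product shows that $EM=1$. Pointwise,
$$M_j-1-\log M_j\le\frac{(M_j-1)^2}{M_j}=\frac{(1-\sqrt{L_j})^2(1+\sqrt{L_j})^2}{2(1+L_j)}\le(1-\sqrt{L_j})^2.$$
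Since $EM_j=1$, this gives $-E\log M\le h$. Pinsker's inequality yields $E(1-M)_+\le\sqrt{h/2}$.

Next, $\sqrt{L_j}=M_j(1-d_j)$, where $d_j=(1-\sqrt{L_j})^2/(1+L_j)\in[0,1]$. Writing $\Lambda=\prod_jL_j$, we get
$$\sqrt\Lambda\ge\min\{M,1\}\prod_j(1-d_j)\ge1-(1-M)_+-\sum_jd_j.$$
Now use $1-\Lambda\le2(1-\sqrt\Lambda)$ and $\sum_jEd_j\le h$. □

**Lemma 5.** *Under the hypotheses of Theorem 4, let $(f,x^*)$ have a known, finitely supported law on $\mathcal F\times\mathcal X$. Put*
$$v=\max_xEf(x),\qquad r=\alpha Ef(x^*)-\epsilon-v.$$
*If $r>0$, there is a randomized procedure making at most $q$ queries to $f$ whose record $O$ has mutual information*
$$I(x^*;O)\ge\frac{r^2}{96\log(20N)}.$$

*Proof.* Let $\mu$ be the law of $f$. For $x$ in the support of $x^*$, let $\mu_x$ be the law of $f$ given $x^*=x$, and let $r_x=\alpha E_{\mu_x}f(x)-\epsilon-v$. Then $r_x\le1$ and $Er_{x^*}=r$.

Choose $\rho\in(0,1]$ to maximize $\rho^2\Pr[r_{x^*}\ge\rho]$, and call the maximum $a^2$. Then $r\le\int_0^\infty\min\{1,a^2/s^2\}\,ds=2a$, so
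$$\rho^2\Pr[r_{x^*}\ge\rho]\ge r^2/4.\tag{1}$$

Let $k=\lceil2\log(20N)/\rho^2\rceil\le3\log(20N)/\rho^2$. The procedure sets $g_1=f$, draws $g_2,\dots,g_k$ independently from $\mu$, and runs $A$ on $g=\frac1k\sum_jg_j\in\mathcal F$. Each query to $g$ costs one query to $f$. The record $O$ lists the queries and the values of all the $g_j$ at them.

Let $P_0$ be the law of $O$. Let $P_x$ be the law it would have if all $k$ functions were drawn independently from $\mu_x$. Consider the event that $A$ sees a value of at least $v+\rho/2$.

- Under $P_0$ it has probability at most $Ne^{-k\rho^2/2}\le1/20$, by Hoeffding's inequality and a union bound.
- Under $P_x$, we have $g(x)\ge E_{\mu_x}f(x)-\rho/2$ with probability at least $19/20$. If $r_x\ge\rho$, this implies $\alpha\max g-\epsilon\ge v+\rho/2$, so the event has probability at least $17/20$.

Thus $P_0$ and $P_x$ have total variation distance at least $4/5$ whenever $r_x\ge\rho$.

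Fix such an $x$. Given a record, let $V_j$ be the set of functions consistent with the recorded values of $g_j$. If the $g_j$ are independent with laws $\nu_j$, the probability of the record is $\prod_j\nu_j(V_j)$ times a factor that does not depend on the $\nu_j$.

Put $L_j=\mu_x(V_j)/\mu(V_j)$. The support of $\mu_x$ lies in that of $\mu$. So for each $J$, the product $\prod_{j\in J}L_j$ is the density, relative to $P_0$, of the record obtained when exactly the functions indexed by $J$ are drawn from $\mu_x$. Lemma 4 therefore applies under $P_0$, and its left side is the total variation distance between $P_0$ and $P_x$. Hence $\sqrt{2h}+2h\ge4/5$, which forces $h\ge1/8$.

Since $g$ is symmetric in $g_1,\dots,g_k$, the $L_j$ are identically distributed under $P_0$. The actual law of $O$ given $x^*=x$ has density $L_1$. Using $u\log u\ge2u-2\sqrt u$, its relative entropy from $P_0$ satisfies
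$$E_{P_0}[L_1\log L_1]\ge E_{P_0}(1-\sqrt{L_1})^2=\frac hk\ge\frac1{8k}.$$
Averaging over $x^*$ gives $I(x^*;O)\ge\Pr[r_{x^*}\ge\rho]/(8k)$. The lemma follows from (1). □

*Proof.* (Theorem 4) First suppose that $(f_1,\dots,f_T)$ is drawn from a known, finitely supported prior, and let $x^*$ maximize $\sum_tf_t$. In round $t$, consider the law of $(f_t,x^*)$ given the earlier records, and let $r_t$ be its value of $r$. The learner plays the arm of largest conditional mean. If $r_t>0$, it then runs the procedure of Lemma 5.

The chain rule for mutual information gives
$$\sum_tE(r_t)_+^2\le96\log(20N)\,H(x^*)\le96\log^2(20N).$$
By the Cauchy–Schwarz inequality,
$$E\Big[\alpha\sum_tf_t(x^*)-\sum_tf_t(x_t)\Big]-\epsilon T=\sum_tEr_t\le10\sqrt T\log(20N).$$

It remains to remove the prior. Against a finite set of sequences there are only finitely many distinguishable deterministic learners. The minimax theorem therefore gives one randomized learner that meets the bound on every sequence in the set.

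The space of all randomized learners is a product of simplices, one for each history, and so it is compact. The expected payoff on a fixed sequence is a polynomial in finitely many coordinates, so the learners meeting the bound on that sequence form a closed set. We have shown that any finitely many of these closed sets intersect. Hence they all do.

The last assertion follows by truncating a near-optimal MAX algorithm and applying Markov's inequality. □

The proof uses $N$ only in the union bound and in the entropy of $x^*$. So $A$ may also query finitely many extra points that cannot be played, and these do not count toward $N$.

For example, Buchbinder and Feldman (2024) achieve expected ratio $0.401$ for nonnegative submodular maximization over a matroid on $n$ elements, with polynomially many value queries. Constantly many repetitions give ratio $0.4$ with probability $9/10$. For $[0,1]$-valued submodular functions, Theorem 4 then gives a learner that earns $0.4$ times the payoff of the best independent set, minus $O(n\sqrt T)$. It makes polynomially many queries per round, all to the current function.

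## 10 Regret Lower Bounds

The rate $\sqrt{T\log N}$ of Theorem 3 cannot be improved in general. It is already optimal for the convex class $[0,1]^{\mathcal X}$ with every value revealed (Cesa-Bianchi and Lugosi, 2006).

Theorem 3 makes the regret in excess of $\epsilon T$ a small fraction of $T$ after $O(\log N)$ rounds, whereas Theorem 4 needs $O(\log^2N)$ rounds. We now show that both theorems need convexity, and that the longer delay is nearly unavoidable.

**Theorem 5.** *(a) For every $K\ge8$ there is a nonconvex class on $2K+1$ arms that is maximized deterministically in two queries, but on which every learner with $q$ probes has regret at least $T/4$ whenever $(q+1)T\le K/4$.*

*(b) Let $\epsilon=3/128$. For every integer $k\ge256$ there is a convex class with $\log N=\Theta(k)$ such that:*

- *$O(k)$ queries find an $\epsilon$-maximum with probability at least $9/10$.*
- *If $q+1\le k^2/16$, there is a horizon $T=\Omega\big(k^3/((q+1)\log k)\big)$ at which every learner with $q$ probes has regret at least $(\epsilon+1/32)T$.*

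In (b), any constant multiple of the offline query budget leaves $T=\Omega(\log^2N/\log\log N)$.

The construction for (b) hides a path in a tree, and each function carries a clue to the path along a secret line in a finite plane. A single line is hard to hit, but a MAX algorithm facing few slopes can settle for an easy decoy. A mixture of many slopes spoils the decoys, but it also covers about $k$ times as much of the plane.

Let $\gamma=1/16$ and $n=256k$, so that $k/n=\gamma^2$ and $\epsilon=6\gamma^2$. Choose a prime $p\in[k^2,2k^2]$, and let $\ell=\lfloor k/\log_2p\rfloor$. A *node* is a word over $\mathbb F_p$ of length between $1$ and $\ell$, and a *leaf* is a word of length $\ell$. There are at most $2^{k+1}$ nodes, so we can give them distinct names in $\{0,1\}^{k+1}$.

A pure function is specified by a node $u$ and a line $\mathcal L=\{(s,is+b):s\in\mathbb F_p\}$, with slope $i\in[n]$ and intercept $b\in\mathbb F_p$. The slopes are distinct modulo $p$, since $n\le p$. There are three kinds of arm.

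- A *leaf* $x$ has value $\gamma\,\mathbf 1[u\text{ is a prefix of }x]$.
- A *decoy* $B\subseteq[n]$, with $|B|\le k$, has value $\mathbf 1[i\in B]$.
- A *window* $(z,J,\sigma)$ consists of a point $z\in\mathbb F_p^2$, a set $J\subseteq[n]$, and a binary string $\sigma$ of length at most $k+1$. Its value is $\gamma^2\,\mathbf 1[z\in\mathcal L,\ i\in J,\ \text{the name of }u\text{ begins with }\sigma]$.

The class is the convex hull of the pure functions, and $\log N=\Theta(k)$.

**Lemma 6.** *On this class, $O(k)$ queries find a $6\gamma^2$-maximum with probability at least $9/10$.*

*Proof.* Write the target as a mixture, with law $\pi$ on triples $(i,b,u)$. Query the $n$ singleton decoys to learn the law of $i$. Then query the decoy consisting of the $k$ most likely slopes. This is the best decoy, and its value is at least $k/n=\gamma^2$, so no window beats it.

Call a slope *heavy* if its probability exceeds $1/k$. The best decoy contains all the heavy slopes. If they have total probability at least $\gamma$, then no leaf beats it either, and we are done.

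Otherwise, let $J$ be the set of remaining slopes, and let $\pi'$ be $\pi$ conditioned on $i\in J$. Then $\pi'$ is within $\gamma$ of $\pi$ in total variation, and gives each slope probability at most $2/k$. We show how to sample $u$ approximately.

One window query, with $\sigma$ empty, reveals $W(z)\triangleq p\,\pi'(z\in\mathcal L)$. For uniform $z$ we have $EW=1$. Lines of different slopes meet in exactly one point. So for independent $\mathcal L,\mathcal L'\sim\pi'$,
$$EW^2=E|\mathcal L\cap\mathcal L'|\le1+2p/k\le5k.$$

Let $R=5k/\gamma$. Draw uniform points $z$, accepting each with probability $\min\{1,W(z)/R\}$. Since $E(W-R)_+\le EW^2/R\le\gamma$, acceptance takes $O(k)$ queries in expectation. For the same reason, the accepted point is within $\gamma$ in total variation of the law with density $W$.

Given $z$, sample $u$ from $\pi'(\cdot\mid z\in\mathcal L)$, one bit of its name at a time, using $k+1$ window queries. If $z$ had density exactly $W$, then $u$ would have exactly its law under $\pi'$. So we obtain independent samples from a law within $2\gamma$ of the law of $u$ under $\pi$.

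The prefix sets of the leaves have VC dimension at most one. Indeed, two incomparable nodes lie in no common prefix set, and a prefix set containing a node contains its ancestors. By the uniform convergence theorem of Vapnik and Chervonenkis (1971), a constant number of samples estimates the probabilities of all these sets within $\gamma$, with probability at least $19/20$.

The estimates are then within $3\gamma$ of the probabilities under $\pi$. So the empirically best leaf, which we query, has value within $6\gamma^2$ of the best leaf. The expected number of queries is $O(k)$. Truncating at twenty times this bound adds at most $1/20$ to the failure probability. □

*Proof.* (Theorem 5) For (a), take $K$ decoys, $K$ needles and one pointer arm. The function $f_{i,z}$ has value $1$ at decoy $i$, value $1/2$ at needle $z$, value $i/(8K)$ at the pointer, and value $0$ elsewhere. Querying the pointer and then decoy $i$ maximizes it.

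Fix a uniform $z$, and draw a fresh uniform $i$ in each round. The learner touches needle $z$ with probability at most $(q+1)T/K\le1/4$. Its expected payoff per round is therefore at most $1/8$ from needles and $1/8$ from the other arms. Needle $z$ earns $1/2$ per round.

For (b), Lemma 6 gives the first claim. For the second, choose a uniform leaf $x^*$, and run $\ell$ stages of $m=\lfloor p/(16(q+1))\rfloor\ge1$ rounds each. In stage $j$, let $u$ be the prefix of $x^*$ of length $j$, and draw $(i,b)$ uniformly afresh in each round. The leaf $x^*$ earns $\gamma$ in every round, and $T=m\ell$ has the stated order.

At the start of stage $j$, the history is independent of the $j$th letter of $x^*$. Consider a hypothetical run of this stage in which every leaf and window answers $0$. It makes at most $m(q+1)$ plays and probes, which are independent of that letter and of the stage's intercepts. Each of them is a leaf extending $u$, or a window on the current line, with probability at most $1/p$. So with probability at least $15/16$ none of them is, and the real run coincides with the hypothetical one.

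The learner's expected payoff per round from leaves is thus at most $\gamma/16$. From decoys and windows together it is at most $\gamma^2=\gamma/16$, because the slope is independent of the arm played. The regret is at least $\frac78\gamma T=(\epsilon+1/32)T$. □

Theorem 5(b) concerns the length of the linear phase. We do not know whether $\sqrt T\log N$ remains the right rate at much longer horizons.

## 11 Computational Complexity

Our bounds count queries only. The algorithms of Theorems 1 and 3 keep a weight for every arm, and must compute upper envelopes and the distributions $\lambda_w$. The learner of Theorem 4 comes from minimax and compactness, and is not explicit.

Some such limitation is to be expected. Hazan and Koren (2016) showed that, in general, an offline optimization oracle does not give online learning in time polylogarithmic in $N$. Our results show that for convex classes there is no corresponding obstacle in the number of value queries. We leave open which convex classes admit efficient versions of these reductions.
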